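\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\oX}{\overline{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\tr}{\intercal}

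\begin{document}
\title[Efficient WLSE for the Heston process from prices]
{Efficient weighted least squares estimation for the subcritical Heston process from discrete prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the four drift parameters of a subcritical Heston process when the log-price alone is observed, on a grid of mesh $\Delta$ over $[0,T]$. We let $\Delta\to0$ and $T\to\infty$ with no relation between them, and the volatility may reach zero. We construct an explicit weighted least squares estimator which is consistent and asymptotically normal, and which attains the efficiency bound of the experiment where both price and volatility are observed continuously. When the strict Feller condition fails, the two intercepts are estimated faster than $\sqrt T$, and we prove a matching lower bound on the rate.
\end{abstract}

\maketitle

\section{Introduction}

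Stochastic volatility models describe the variance of an asset by a diffusion of its own. The model of Heston \cite{Hes}, in which this diffusion is the square-root process of Cox, Ingersoll and Ross \cite{CIR}, is a standard choice because option prices are easy to compute. Fitting it to historical data is harder. Prices are recorded at discrete times, the variance is not recorded at all, and realistic parameters often let it reach zero.

Let $Y_t$ be the log-price and $X_t$ the variance factor, with
\begin{equation}\label{heston}
\left\{\begin{aligned}
\mathrm{d}X_t&=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\\
\mathrm{d}Y_t&=(\alpha+\beta X_t)\dd t+2\sqrt{X_t}\dd\wt B_t,
\end{aligned}\right.
\qquad \wt B=\rho B+\sqrt{1-\rho^2}\,W.
\end{equation}
Here $B$ and $W$ are independent Brownian motions, $|\rho|<1$ and $X_0=x_0\geq0$. We work in the subcritical case $a>0$, $b<0$, and we estimate $\theta=(a,b,\alpha,\beta)^\tr$.

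Suppose first that the paths of $X$ and $Y$ are both observed on $[0,T]$. For $a>2$, the maximum likelihood estimator (MLE) is asymptotically normal, see Barczy and Pap \cite{BP}, and \cite{Ov,BK} for the couple $(a,b)$. For $a<2$, the integral of $1/X_t$ explodes when $X$ reaches zero, and Overbeck \cite{Ov} recovers $a$ by a limit at that stopping time. To avoid this limit, du Roy de Chaumaray \cite{dRdC}, following Wei and Winnicki \cite{WW}, introduced a weighted least squares estimator (WLSE) with weight $1/(X_t+c)$, where $c>0$ is fixed. She proved that it is strongly consistent and asymptotically normal at rate $\sqrt T$ for all $a>0$. She also observed that it is less efficient than the MLE, and raised the question of the choice of $c$. Unweighted estimators are studied in \cite{BNP,BPS}. When $X$ is observed at high frequency, Cheng, Hufnagel and Masuda \cite{CHM} reach the variance of the MLE for $a>10$. Local asymptotic normality (LAN), proved in \cite{BKT} for large $a$, was recently extended to $a>2$ by Ning \cite{Ning}. All these results require observations of $X$.

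When only prices are available, one may use the estimators of \cite{GJL,BZ,ART}, which are based on the stationary law or on moments. The work closest to ours is that of Gloter \cite{Glo}. For a price without drift, he constructs an efficient estimator of the drift of the volatility, provided the volatility can be recovered accurately enough, and he applies it to high-frequency and to noisy data. In \eqref{heston}, however, the price has a drift to be estimated, and this drift biases the squared returns through $\beta$ and $\rho$. Moreover, the Fisher information on $a$ is infinite when $a\leq2$.

In this paper, the data are the log-prices $Y_{t_i}$ at the times $t_i=i\Delta\leq T$, where
\begin{equation}\label{scheme}
\Delta=\Delta_n\to0\qquad\text{and}\qquad T=T_n\to\infty.
\end{equation}
We first show that these data suffice to obtain the conclusions of \cite{dRdC}, with the same variance. We then let $c$ tend to zero, which lowers the variance to the efficiency bound for every $a>0$. The mesh may decrease arbitrarily slowly, so even a bias of order $\Delta^{100}$ could exceed $T^{-1/2}$. We therefore use exactly centered estimating equations, in the spirit of Bibby and S{\o}rensen \cite{BS}. As in \cite{BZ,MR}, they combine a moment condition on future returns with an instrument computed from past returns. The two new ingredients are an unbiased proxy for the variance which does not involve $\rho$, and a weight which stays accurate close to zero.

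Take $\Delta\leq1/33$ and $T\geq4$. Let $r_i=Y_{t_{i+1}}-Y_{t_i}$ and $\cI=\{i:2\leq t_i\leq T-5\Delta\}$. For $c\geq\Delta$, our substitute for $1/(X_{t_i}+c)$ is
\begin{equation}\label{weight}
g_i=\int_0^{1/\Delta}e^{-u(c+Z_i(u))}\dd u,
\qquad
Z_i(u)=\frac1{4k(u)\Delta}\sum_{j=1}^{k(u)}r_{i-j}^2,
\end{equation}
where $k(u)=\max\bigl(32,\lceil(\Delta(1+u))^{-2/3}\rceil\bigr)$. Low levels of variance are thus measured on short windows. As $k$ is a step function, $g_i$ is a finite sum of elementary terms.

To define the proxy, put $\ell(y)=\int_0^1e^{yt}\dd t$ and, for $z>0$,
\begin{equation}\label{H}
H(y,z)=\frac{2\int_0^1\int_0^te^{y(t-w)}z^w\dd w\dd t}{\ell(y)\int_0^1e^{y(1-w)}z^w\dd w}.
\end{equation}
Let $d_0(y)+d_1(y)z+d_2(y)z^2$ be the polynomial interpolating $H(y,\cdot)$ at $1,e^y,e^{2y}$. For $y=0$, it is the Taylor polynomial at $1$. Divided differences of a smooth function are smooth in the nodes, so the $d_j$ are smooth on $\dR$. Let $\wh\mu$ be the average of $r_i/\Delta$ over $\cI$ and let $\wh r_i=r_i-\wh\mu\Delta$. For a trial value $s$ of $b$, set
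\begin{equation}\label{Q}
Q_i(s)=\frac1{4\Delta}\Bigl(\wh r_i^{\,2}-\sum_{j=0}^2d_j(s\Delta)\,\wh r_{i+j}\,\wh r_{i+j+1}\Bigr).
\end{equation}
The weighted normal equations have the solution
\begin{equation}\label{Est}
\theta_n(s)=\begin{pmatrix}\Gamma_n(s)^{-1}&0\\0&\Gamma_n(s)^{-1}\end{pmatrix}
\begin{pmatrix}U_n(s)\\V_n\end{pmatrix},
\qquad
\Gamma_n(s)=\Delta\sum_{i\in\cI}\begin{pmatrix}g_i&g_iQ_i(s)\\1&Q_i(s)\end{pmatrix},
\end{equation}
where
\[
U_n(s)=\frac1{\ell(s\Delta)}\sum_{i\in\cI}\binom{g_i}{1}\bigl(Q_{i+1}(s)-Q_i(s)\bigr),
\qquad
V_n=\sum_{i\in\cI}\binom{g_i}{1}r_i.
\]
We put $\theta_n(s)=0$ if $\Gamma_n(s)$ is singular. Starting from $s_0=0$, let $s_{j+1}$ be the second coordinate of $\theta_n(s_j)$. Our estimator is
\[
\wh\theta_n=(\wh a_n,\wh b_n,\wh\alpha_n,\wh\beta_n)^\tr=\theta_n\bigl(s_{\lceil\log_2T\rceil}\bigr).
\]

Section 2 states the results and Section 3 compares the asymptotic variances. Section 4 gathers the technical lemmas. Consistency, asymptotic normality and optimality are proved in Sections 5, 6 and 7.

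\section{Main results}

Throughout, $a>0$, $b<0$ and \eqref{scheme} holds. We write $X$ for a random variable with the invariant law $\Pi$ of $(X_t)$, which is the Gamma law with shape $a/2$ and rate $-b/2$. Its mean is $m=-a/b$. Let
\[
R=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}
\qquad\text{and, for }a>2,\qquad
\Sigma=\begin{pmatrix}-b/(a-2)&1\\1&m\end{pmatrix}.
\]
The asymptotic variance in \cite[Theorem 2.2]{dRdC} is $4R\otimes\Lambda_c$, where, with $\phi=(1,X)^\tr$,
\[
\Lambda_c=\dE\Bigl[\frac{\phi\phi^\tr}{X+c}\Bigr]^{-1}\,
\dE\Bigl[\frac{X\phi\phi^\tr}{(X+c)^2}\Bigr]\,
\dE\Bigl[\frac{\phi\phi^\tr}{X+c}\Bigr]^{-1},\qquad c>0.
\]
We define $\Lambda_0=\Sigma^{-1}$ if $a>2$, and $\Lambda_0=\diag(0,1/m)$ if $a\leq2$. The constant $c$ is either fixed, or it is a sequence $c_n$ such that
\begin{equation}\label{C}
\Delta_n\leq c_n\to0\qquad\text{and, if }a=2,\qquad\log(1/c_n)=o(T_n).
\end{equation}
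This does not restrict the sampling scheme, since $c_n=\max(\Delta_n,e^{-\sqrt{T_n}})$ always satisfies it.

\begin{thm}\label{T1}
Let $c>0$ be fixed. If $\sum_nT_n^{-p}<\infty$ for some $p>0$, then $\wh\theta_n\xrightarrow{a.s.}\theta$.
\end{thm}

For example, one may take $T_n=n$ and any vanishing mesh. The next theorem is our main result, and it needs no summability condition.

\begin{thm}\label{T2}
If $c>0$ is fixed, then $\sqrt T(\wh\theta_n-\theta)\xrightarrow{\cL}\cN(0,4R\otimes\Lambda_c)$. Under \eqref{C},
\begin{equation}\label{main}
\sqrt T\bigl(\wh\theta_n-\theta\bigr)\xrightarrow{\cL}\cN\bigl(0,4R\otimes\Lambda_0\bigr).
\end{equation}
\end{thm}

For $a>2$, this is the limit law of the MLE based on both continuous paths \cite{BP}. For $a\leq2$, the variances of $\wh a_n$ and $\wh\alpha_n$ in \eqref{main} vanish. Their actual rate involves $v(c)=\dE[1/(X+c)]$. From the density of $\Pi$, as $c\to0$,
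\[
v(c)\sim\Gamma(1-a/2)\,(-b/2)^{a/2}\,c^{a/2-1}\quad\text{if }a<2,
\qquad
v(c)\sim-\tfrac b2\log(1/c)\quad\text{if }a=2.
\]

\begin{thm}\label{T3}
Assume that $a\leq2$ and that \eqref{C} holds. Then $\sqrt{Tv(c)}\,(\wh a_n-a,\wh\alpha_n-\alpha)$ is tight. If $a=2$ or $\Delta/c\to0$, it converges in law to $\cN(0,2aR)$, and it is asymptotically independent of $\sqrt T(\wh b_n-b,\wh\beta_n-\beta)$.
\end{thm}

With $c=\Delta$, the rate is $\sqrt{T\Delta^{a/2-1}}$ for $a<2$ and $\sqrt{T\log(1/\Delta)}$ for $a=2$. Neither these rates nor the variance in \eqref{main} can be improved. Let $\dP^n_\theta$ be the law of the data, and let $\KL$ denote the Kullback--Leibler divergence.

\begin{thm}\label{T4}
Assume that $x_0>0$.

(i) If $a>2$, let $\vartheta=\theta$ and $\cJ=\frac14R^{-1}\otimes\Sigma$. If $a\leq2$, keep $(a,\alpha)$ fixed, and let $\vartheta=(b,\beta)^\tr$ and $\cJ=\frac m4R^{-1}$. Let $\wh\vartheta_n$ be the corresponding part of $\wh\theta_n$, computed under \eqref{C}. Then, for every vector $h$,
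\[
\log\frac{\mathrm{d}\dP^n_{\vartheta+h/\sqrt T}}{\mathrm{d}\dP^n_\vartheta}
=h^\tr\cJ\sqrt T(\wh\vartheta_n-\vartheta)-\frac12h^\tr\cJ h+o_{\dP}(1).
\]
The same expansion holds when the paths of $X$ and $Y$ are observed on $[0,T]$. Hence both experiments are LAN with information $\cJ$, and $\wh\vartheta_n$ is regular and efficient in both.

(ii) Let $a\leq2$, with $\log(1/\Delta)=o(T)$ if $a=2$. For $h>0$, put $\delta_n=h/\sqrt{Tv(\Delta)}$ and $\theta'_n=\theta+\delta_n(1,0,1,0)^\tr$. There is a constant $K$, independent of $h$, such that for large $n$
\[
\KL\bigl(\dP^n_{\theta'_n}\,\|\,\dP^n_\theta\bigr)\leq Kh^2.
\]
If $Kh^2\leq1/2$, every estimator of $a$, or of $\alpha$, therefore makes an error of at least $\delta_n/2$ with probability at least $1/4$ under $\theta$ or under $\theta'_n$. With $c=\Delta$, the errors of $\wh a_n$ and $\wh\alpha_n$ are $O_{\dP}(\delta_n)$ under both.
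\end{thm}

A single estimator can have all these properties.

\begin{cor}
Let $\wh\theta_n^{(1)}$ be computed with $c=1$, and $\wh\theta_n$ under \eqref{C}. Put $\theta_n^\circ=\wh\theta_n$ if $|\wh\theta_n-\wh\theta_n^{(1)}|\leq T^{-1/4}$, and $\theta_n^\circ=\wh\theta_n^{(1)}$ otherwise. Then $\theta_n^\circ$ is strongly consistent under the summability condition of Theorem \ref{T1}. Moreover $\dP(\theta_n^\circ=\wh\theta_n)\to1$, so that $\theta_n^\circ$ satisfies \eqref{main} and Theorem \ref{T3}.
\end{cor}

Indeed, $|\theta_n^\circ-\wh\theta_n^{(1)}|\leq T^{-1/4}$, while $\wh\theta_n-\wh\theta_n^{(1)}=O_{\dP}(T^{-1/2})$ by Theorem \ref{T2}.

\begin{rem}
For $a\leq2$, we prove that the variance is optimal for $(b,\beta)$, even among estimators which know $(a,\alpha)$. For $(a,\alpha)$, we prove only that the rate is optimal, and we make no claim about the best constant.
\end{rem}

\section{Asymptotic variance}

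A continuous path can always be sampled. The following comparison therefore shows that \eqref{main} improves on \cite{dRdC} in the setting of that paper too, and that no fixed $c$ is optimal.

\begin{prop}
For every $c\geq0$,
\[
\Lambda_c=\begin{pmatrix}0&0\\0&1/m\end{pmatrix}
+\omega_c\begin{pmatrix}m&-1\\-1&1/m\end{pmatrix},
\]
where $\omega_0=\max(a-2,0)/2$ and $\omega_c>\omega_0$ for $c>0$. In particular, $\Lambda_c-\Lambda_0$ is positive semidefinite, and each of the four variances in \eqref{main} is strictly smaller than for any $c>0$.
\end{prop}

\begin{proof}
The case $c=0$ is a direct computation. Let $c>0$ and $\psi=(1/(X+c),1)^\tr$. The vector $\phi/(X+c)$ is an invertible linear transform of $\psi$, so
\begin{equation}\label{sandwich}
\Lambda_c^{-1}=\dE[\phi\psi^\tr]\,\dE[X\psi\psi^\tr]^{-1}\,\dE[\psi\phi^\tr].
\end{equation}
The matrices $\dE[\psi\phi^\tr]$ and $\dE[X\psi\psi^\tr]$ have the same second column. Hence
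\[
\Lambda_c^{-1}=\begin{pmatrix}J_c&1\\1&m\end{pmatrix},
\qquad
J_c=\max_{w\neq0}\frac{(\dE[w^\tr\psi])^2}{\dE[X(w^\tr\psi)^2]}.
\]
This matrix is positive definite, and inverting it gives the formula with $\omega_c=1/(mJ_c-1)>0$. For $a>2$, the Cauchy--Schwarz inequality gives $J_c<\dE[1/X]=-b/(a-2)$. The inequality is strict because $w^\tr\psi$ is never proportional to $1/X$. Thus $\omega_c>(a-2)/2$.
\end{proof}

\begin{rem}
For the values $a=1$, $b=-2$, $c=1$ simulated in \cite{dRdC}, one finds $\omega_c\approx0.52$. The asymptotic variance for $b$ drops from about $12.2$ to $8$, and that for $a$ from about $1.04$ to $0$.
\end{rem}

\section{Technical Lemmas}

We use two classical facts on the square-root process. First, let $\Gam(t)$ denote a Gamma variable with shape $t$ and rate $1$. Given $X_0=x$,
\begin{equation}\label{trans}
X_t\overset{\cL}{=}2t\ell(bt)\,\Gam(a/2+N),
\qquad N\text{ Poisson with mean }\frac{xe^{bt}}{2t\ell(bt)}.
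\end{equation}
Second, the transition semigroup is self-adjoint on $L^2(\Pi)$, with the Laguerre polynomials as an eigenbasis and simple eigenvalues $e^{lbt}$, $l\geq0$. In particular, the stationary process is reversible and ergodic.

By \eqref{trans}, the density of $X_1$ with respect to $\Pi$ at the point $y$ is at most $Ke^{K\sqrt y-y/K}$ for some $K$, so it is bounded. Our estimator only uses increments of $Y$ after time $1$. Almost sure convergence, convergence in probability and tightness thus carry over from the stationary process to any $x_0$. \emph{Unless otherwise stated, we now assume that $X_0$ has law $\Pi$.}

Let $(\cF_t)$ be the filtration generated by $(X_0,B,W)$ and let $\dE_i=\dE[\,\cdot\,|\cF_{t_i}]$. We write $\|\cdot\|_{p,x}$ for the $L^p$ norm given $X_{t_i}=x$. Under this conditioning, $\cF_{t_i}$ is independent of the future of $X$ and of the future increments of $Y$. The symbol $\lesssim$ denotes an inequality up to a constant $K$, and $\preceq$ an inequality up to a factor $K(1+x)^K$. The constants depend only on $\theta$, $\rho$, $p$ and an upper bound for $c$. By Chebyshev's association inequality, if $\varphi\geq0$ is nonincreasing, then
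\begin{equation}\label{assoc}
F(x)\preceq\varphi(x)\quad\Longrightarrow\quad\dE[F(X)]\lesssim\dE[\varphi(X)].
\end{equation}
We use this whenever we integrate a conditional bound. From \eqref{trans} and the Burkholder--Davis--Gundy inequality, for $p\geq2$ and $0\leq t\leq1$,
\begin{equation}\label{mom}
\|X_{t_i+t}\|_{p,x}\lesssim x+t,
\qquad
\Bigl\|\sup_{w\leq t}|X_{t_i+w}-x|\Bigr\|_{p,x}\preceq\sqrt{t(x+t)}.
\end{equation}
Let $\oX_i=\Delta^{-1}\int_{t_i}^{t_{i+1}}X_t\dd t$. By \eqref{heston}, given the whole path of $X$, the returns are independent and
\begin{equation}\label{gauss}
r_i\sim\cN\Bigl(\rho(X_{t_{i+1}}-X_{t_i})+(\alpha-\rho a)\Delta+(\beta-\rho b)\Delta\oX_i,\ 4(1-\rho^2)\Delta\oX_i\Bigr).
\end{equation}

We begin with the proxy. Put $\mu=\alpha+\beta m$ and $\wt r_i=r_i-\mu\Delta$. Let $Q_i^*$ be defined by \eqref{Q} with $s=b$ and with $\wt r$ in place of $\wh r$. We call \emph{auxiliary} the following eight sequences indexed by $i$:
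\[
\wt r_{i+j}\wt r_{i+j+1}\quad(0\leq j\leq2),\qquad \wt r_{i+j}\quad(0\leq j\leq3),\qquad\text{and the constant }\Delta.
\]
Substituting $\wh r_i=\wt r_i-(\wh\mu-\mu)\Delta$ in \eqref{Q} and using the smoothness of the $d_j$, we obtain, uniformly in $s\in[2b,0]$,
\begin{equation}\label{plug}
Q_i(s)-Q_i^*=\sum_{q\text{ auxiliary}}\lambda_q(s)\,q_i,
\qquad|\lambda_q(s)|\lesssim|s-b|+|\wh\mu-\mu|+|\wh\mu-\mu|^2,
\end{equation}
with coefficients which do not depend on $i$. Since $Y_t/t\to\mu$ a.s., we have $\wh\mu\to\mu$ a.s. Since the covariance of $(X_t)$ decays exponentially, we also have $\wh\mu-\mu=O_{\dP}(T^{-1/2})$.

\begin{lem}\label{Lproxy}
We have $\dE_i[Q_i^*]=\dE_i[\oX_i]$. Moreover, each auxiliary sequence satisfies $\dE_i[q_i]=\Delta P(X_{t_i})$, where $P$ is a polynomial of degree at most two, independent of $i$, with coefficients bounded in $n$.
\end{lem}

\begin{proof}
We may take $i=0$. The process $\xi_t=X_t-m$ satisfies $\mathrm{d}\xi_t=b\xi_t\dd t+2\sqrt{X_t}\dd B_t$. Solving the equations for its first two moments shows that
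\[
F(t)=\beta\,\dE_0\bigl[\beta\xi_t^2+4\rho X_t\bigr]
\]
is a linear combination of $1$, $e^{bt}$ and $e^{2bt}$, whose coefficients are polynomials in $X_0$ of degree at most two. For $t\geq t_j$, the process $y_t=Y_t-Y_{t_j}-\mu(t-t_j)$ satisfies $\mathrm{d}y_t=\beta\xi_t\dd t+2\sqrt{X_t}\dd\wt B_t$. By It\^o's formula, $\Psi_j(t)=\beta\,\dE_0[y_t\xi_t]$ solves $\Psi_j'=b\Psi_j+F$, so that
\[
\Psi_j(t)=\int_{t_j}^te^{b(t-w)}F(w)\dd w.
\]
Applying It\^o's formula to $y_t^2$, and using $\dE_j[\wt r_j]=\beta\Delta\ell(b\Delta)\xi_{t_j}$, we get
\[
\dE_0[\wt r_0^{\,2}]=4\Delta\dE_0[\oX_0]+2\int_0^\Delta\Psi_0(t)\dd t,
\qquad
\dE_0[\wt r_j\wt r_{j+1}]=\Delta\ell(b\Delta)\Psi_j(t_{j+1}).
\]
The second assertion follows. The first one reduces to
\[
2\int_0^\Delta\Psi_0(t)\dd t=\Delta\ell(b\Delta)\sum_{j=0}^2d_j(b\Delta)\Psi_j(t_{j+1}).
\]
This identity is linear in $F$, so we check it for $F(t)=e^{lbt}$, $l=0,1,2$. Put $z=e^{lb\Delta}$. The left-hand side is $\Delta^2$ times the numerator of $H(b\Delta,z)$ in \eqref{H}. The right-hand side is $\Delta^2\sum_jd_j(b\Delta)z^j$ times its denominator. They agree by the definition of the $d_j$.
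\end{proof}

We turn to the weights. Write $f(x)=1/(x+c)$ and $v=v(c)$. Note that $\Delta f\leq1$ and $1\lesssim v\leq1/\Delta$. Set
\[
\vf(x)=\binom{f(x)/\sqrt v}{1},\qquad
\vg_i=\binom{g_i/\sqrt v}{1},\qquad
\varepsilon^2=\frac1v\,\dE\bigl[f(X)\,(\Delta f(X))^{1/3}\bigr].
\]
We always have $\varepsilon\leq(\Delta/c)^{1/6}\leq1$. Under \eqref{C}, $\varepsilon\to0$ whenever $a\geq2$. For $a>2$, this follows by dominated convergence, since $f(X)\leq1/X$. For $a=2$, the density of $\Pi$ is bounded, so $\dE[f(X)^{4/3}]\lesssim c^{-1/3}$ and $\varepsilon^2\lesssim1/v\to0$.

\begin{lem}\label{Lweight}
Let $t_i\geq2$. With $f=f(x)$,
\begin{equation}\label{gb}
\|g_i-f\|_{2,x}\preceq f\,(\Delta f)^{1/6},
\qquad
\|g_i-g_{i-1}\|_{2,x}\preceq f\,(\Delta f)^{2/3}.
\end{equation}
In particular, $\|g_i\|_{2,x}+\|g_{i-1}\|_{2,x}\preceq f$. Furthermore, for $t\in[t_i,t_{i+2}]$,
\begin{equation}\label{gL2}
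\dE\bigl[|\vg_i-\vf(X_t)|^2(X_t+c)\bigr]\lesssim\varepsilon^2.
\end{equation}
If $c$ is fixed, then $0\leq g_i\leq1/c$ and $\|g_i-g_{i-1}\|_p=O(\Delta^{2/3})$ for every $p$.
\end{lem}

\begin{proof}
We reverse time. By reversibility and \eqref{gauss}, given $X_{t_i}=x$, the returns $r_{i-1},r_{i-2},\dots$ have the law of the successive returns $r_0',r_1',\dots$ of a Heston process $(X',Y')$ started at $x$. Its parameters are $(a,b,\alpha-2\rho a,\beta-2\rho b)$ and its correlation is $-\rho$.

Fix $u\leq1/\Delta$. Put $k=k(u)$, $\tau=(k+1)\Delta\leq1$ and $\delta=(\Delta(1+u))^{1/6}$. Then $\delta\lesssim1$, $k$ is of order $\delta^{-4}$, and $u\tau\lesssim\delta^2$. Let $n_j$ be the martingale part of $r_j'$. For $j\leq k$, \eqref{mom} gives $\|n_j\|_{p,x}\lesssim\sqrt{\Delta(x+\tau)}$ and $\|r_j'-n_j\|_{p,x}\preceq\Delta$. The variables $n_j^2-4\Delta\oX{}'_j$ are martingale differences with norm $\lesssim\Delta(x+\tau)$. By Burkholder's inequality and \eqref{mom},
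\[
\|Z_i(u)-x\|_{p,x}\preceq\frac{x+\tau}{\sqrt k}+\sqrt{\tau(x+\tau)}.
\]
The sums $Z_i(u)$ and $Z_{i-1}(u)$ differ by two terms, so their difference has norm $\preceq(x+\tau)/k$. Therefore
\begin{equation}\label{Zb}
u\|Z_i(u)-x\|_{p,x}\preceq\delta(1+ux),
\qquad
u\|Z_i(u)-Z_{i-1}(u)\|_{p,x}\preceq\delta^4(1+ux).
\end{equation}

Let $Z$ be $Z_i(u)$ or $Z_{i-1}(u)$. A Gaussian variable $\zeta$ with variance $\sigma^2$ satisfies $\dE[e^{-\lambda\zeta^2}]\leq(1+2\lambda\sigma^2)^{-1/2}$, whatever its mean. On the event $\{\inf_{t\leq\tau}X'_t\geq x/2\}$, \eqref{gauss} and $k\geq32$ thus give
\[
\dE\bigl[e^{-4uZ}\,\big|\,X'\bigr]\leq\Bigl(1+\frac{4(1-\rho^2)ux}k\Bigr)^{-k/2}
\leq\Bigl(1+\frac{(1-\rho^2)ux}8\Bigr)^{-16}.
\]
By \eqref{mom} with $p=32$ and $u\tau\lesssim1$, the complementary event has probability
\[
\preceq\min\bigl(1,\tau(x+\tau)/x^2\bigr)^{16}\lesssim(1+ux)^{-16}.
\]
Hence $\|e^{-uZ}\|_{4,x}\preceq(1+ux)^{-4}$. We combine this bound with \eqref{Zb}, H\"older's inequality and $|e^{-y}-e^{-z}|\leq|y-z|(e^{-y}+e^{-z})$ to obtain
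\begin{align*}
\|e^{-uZ_i(u)}-e^{-ux}\|_{2,x}&\preceq\delta\,(1+ux)^{-3},\\
\|e^{-uZ_i(u)}-e^{-uZ_{i-1}(u)}\|_{2,x}&\preceq\delta^4(1+ux)^{-3}.
\end{align*}
Now $e^{-uc}(1+ux)^{-3}\lesssim(1+u/f)^{-3}$, and for $\gamma\in\{1/6,2/3\}$,
\[
\int_0^\infty(\Delta(1+u))^\gamma(1+u/f)^{-3}\dd u\lesssim\Delta^\gamma f(1+f^\gamma)\preceq f(\Delta f)^\gamma.
\]
Since $\int_{1/\Delta}^\infty e^{-u/f}\dd u\leq\Delta f^2$, Minkowski's inequality yields \eqref{gb}.

For \eqref{gL2}, we have $\dE_i[X_t+c]\lesssim1/f(X_{t_i})$. So \eqref{gb} and \eqref{assoc} give $\dE[(g_i-f(X_{t_i}))^2(X_t+c)]\lesssim\varepsilon^2v$. In addition,
\[
(f(X_{t_i})-f(X_t))^2(X_t+c)\leq(X_t-X_{t_i})^2\bigl(f(X_{t_i})^3+f(X_t)^3\bigr).
\]
The two terms on the right have the same mean, by reversibility. By \eqref{mom}, this mean is $\lesssim\Delta\dE[f(X)^2]\leq\varepsilon^2v$, which proves \eqref{gL2}. For fixed $c$, the bound on $\|g_i-g_{i-1}\|_p$ follows by integrating the second bound of \eqref{Zb} against $e^{-uc}\dd u$.
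\end{proof}

The next lemma is an ergodic theorem in which $c$ may vary with $n$. From now on, $c$ is fixed or satisfies \eqref{C}. Let $D=\diag(\sqrt v,1)$.

\begin{lem}\label{Lerg}
We have
\[
\frac1T\int_2^T\vf(X_t)\,(v^{-1/2},X_t)\dd t\xrightarrow{\dP}G,
\qquad
\frac1T\int_2^TX_t\,\vf(X_t)\vf(X_t)^\tr\dd t\xrightarrow{\dP}L,
\]
where the invertible matrices $G$ and $L$ are as follows.

(i) If $c$ is fixed, they are the expectations of the integrands.

(ii) If $c\to0$ and $a>2$, then $G=L=\lim D^{-1}\Sigma D^{-1}$.

(iii) If $c\to0$ and $a\leq2$, then $G=\diag(1,m)$ and $L=\diag(a/2,m)$.
\end{lem}

\begin{proof}
The entries to be averaged are $f/v$, $xf^2/v$, $xf/\sqrt v$, $v^{-1/2}$ and $x$. In cases (i) and (ii), they converge in $L^1(\Pi)$, and the ergodic theorem applies. In case (i), $\det G=-\mathrm{Cov}(X,f(X))/v>0$, and $L$ is the Gram matrix of two linearly independent functions.

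In case (iii), $v\to\infty$ and $xf\leq1$, so only the first two entries need an argument. Their means tend to $1$ and $a/2$, because integration by parts gives
\[
\dE[Xf(X)^2]=\tfrac a2\,v+\tfrac b2\,\dE[Xf(X)].
\]
Both entries have the form $\varphi/v$ with $0\leq\varphi\leq f$. By \eqref{trans}, $X_t$ is stochastically larger than $(1-e^{bt})X$, whatever the starting point. The density of $(1-e^{bt})X$ is at most $(1-e^{bt})^{-a/2}$ times that of $X$. Hence
\begin{equation}\label{from0}
\dE[f(X_t)\,|\,X_0=x]\leq\min\bigl(1/c,\ (1-e^{bt})^{-a/2}v\bigr).
\end{equation}
The covariance $C(t)$ of $\varphi(X_0)/v$ and $\varphi(X_t)/v$ thus satisfies $C(t)\lesssim\min(1/c,t^{-a/2})$ for $t\leq1$. The spectral decomposition gives $C\geq0$, and $C(t)\leq e^{b(t-1)}C(1)$ for $t\geq1$. So the variance of the time average is $O(1/T)$ if $a<2$, and $O(\log(1/c)/T)$ if $a=2$. It tends to zero by \eqref{C}.
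\end{proof}

For a sequence $q=(q_i)$, define
\[
S(q)=\frac\Delta T\sum_{i\in\cI}\vg_i\,q_i,
\qquad
\nabla(q)=\frac1T\sum_{i\in\cI}\vg_i\,(q_{i+1}-q_i).
\]
We call $(\eta_i)$ a \emph{noise} if $\eta_i$ is a function of $X$ and of the increments of $Y$ on $[t_i,t_{i+4}]$, if $\dE_i[\eta_i]=0$, and if $\|\eta_i\|_{p,x}\preceq x+\Delta$ for all $p$. For $j\leq3$, we have $\|\wt r_{i+j}\|_{p,x}\preceq\sqrt{\Delta(x+\Delta)}$. By Lemma \ref{Lproxy}, $Q_i^*-\oX_i$ is therefore a noise, and so is $q_i-\dE_i[q_i]$ for each auxiliary $q$.

We call a random vector of $\dR^2$ a \emph{remainder} if its first coordinate is $O_{\dP}(\varepsilon)+o_{\dP}(1)$ and its second coordinate is $o_{\dP}(1)$. The error $Q_i^*-\oX_i$ is as large as $X_{t_i}$ itself. It nevertheless contributes only a remainder, because the weights vary slowly.

\begin{lem}\label{Lnoise}
(i) If $\eta$ is a noise, then $\sqrt T\,S(\eta)=o_{\dP}(1)$ and $\sqrt T\,\nabla(\eta)$ is a remainder.

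(ii) If $q$ is auxiliary, then $S(q)=o_{\dP}(1)$ and $\nabla(q)=o_{\dP}(1)$.
\end{lem}

\begin{proof}
(i) If each $w_i$ is $\cF_{t_i}$-measurable, then $\sum w_i\eta_i$ splits into four martingales, according to the residue of $i$ modulo $4$. Its second moment is thus at most $4\sum\dE[w_i^2\eta_i^2]$. By Lemma \ref{Lweight} and $f(x)(x+\Delta)\leq1$, the vectors $\vg_i\eta_i$ and $\vg_{i-1}\eta_i$ are bounded in $L^2$. This gives $T\,\dE|S(\eta)|^2\lesssim\Delta$. Writing $\cI=\{i_0,\dots,i_1\}$ and summing by parts,
\begin{equation}\label{abel}
T\,\nabla(\eta)=\vg_{i_1}\eta_{i_1+1}-\vg_{i_0}\eta_{i_0}-\sum_{i=i_0+1}^{i_1}(\vg_i-\vg_{i-1})\eta_i.
\end{equation}
The boundary terms are bounded in $L^2$. The second coordinate of the sum is zero. By \eqref{gb}, its first coordinate has second moment
\[
\lesssim\frac T{\Delta v}\,\dE\bigl[(\Delta f(X))^{4/3}\bigr]=T\varepsilon^2.
\]

(ii) By (i) and Lemma \ref{Lproxy}, we may replace $q_i$ with $\Delta P(X_{t_i})$. Then $\dE|S(q)|\lesssim\Delta\sqrt v\leq\sqrt\Delta$. By \eqref{mom}, $\|P(X_{t_{i+1}})-P(x)\|_{2,x}\preceq\sqrt{\Delta/f(x)}$. Hence
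\[
\dE|\nabla(q)|\lesssim\sqrt\Delta\,\Bigl(1+\dE\sqrt{f(X)/v}\Bigr)\leq2\sqrt\Delta.\qedhere
\]
\end{proof}

\section{Proof of the strong consistency}

Let $G_n(s)=T^{-1}D^{-1}\Gamma_n(s)D^{-1}$. Its columns are $S(1)/\sqrt v$ and $S(Q(s))$. When it is invertible, \eqref{Est} can be written as
\begin{equation}\label{dec}
\cE_n(s):=\sqrt T\begin{pmatrix}D&0\\0&D\end{pmatrix}(\theta_n(s)-\theta)
=\begin{pmatrix}G_n(s)^{-1}\,\Xi_n(s)\\G_n(s)^{-1}\,\wt\Xi_n(s)\end{pmatrix},
\end{equation}
where
\[
\Xi_n(s)=\sqrt T\Bigl(\frac{\nabla(Q(s))}{\ell(s\Delta)}-S\bigl(a+bQ(s)\bigr)\Bigr),
\qquad
\wt\Xi_n(s)=\sqrt T\,S\Bigl(\frac r\Delta-\alpha-\beta Q(s)\Bigr).
\]
Let $G_n^*$, $\Xi_n^*$ and $\wt\Xi_n^*$ be the same quantities with $Q^*$ and $\ell(b\Delta)$ in place of $Q(s)$ and $\ell(s\Delta)$. We compare the last two with the martingale terms
\[
M_n=\frac2{\sqrt T}\int_2^T\vf(X_t)\sqrt{X_t}\dd B_t,
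\qquad
\wt M_n=\frac2{\sqrt T}\int_2^T\vf(X_t)\sqrt{X_t}\dd\wt B_t.
\]
These are bounded in $L^2$, since $\dE[X|\vf(X)|^2]\leq1+m$.

\begin{lem}\label{Lor}
(i) The vectors $\Xi_n^*-M_n$ and $\wt\Xi_n^*-\wt M_n$ are remainders.

(ii) If $\varepsilon\to0$, then $G_n^*=G+o_{\dP}(1)$.

(iii) If $a<2$ and $c\to0$, then $G_n^*=\diag(\overline g_n,m)+o_{\dP}(1)$, where $\overline g_n$ and $1/\overline g_n$ are tight.
\end{lem}

\begin{proof}
By Lemma \ref{Lnoise}(i), we may replace $Q^*$ with $\oX$ throughout.

(i) Variation of constants gives
\[
X_{w+\Delta}-X_w-\Delta\ell(b\Delta)(a+bX_w)=2\int_w^{w+\Delta}e^{b(w+\Delta-t)}\sqrt{X_t}\dd B_t.
\]
Averaging over $w\in[t_i,t_{i+1}]$, we obtain
\begin{equation}\label{kernel}
\frac{\oX_{i+1}-\oX_i}{\ell(b\Delta)}-\Delta(a+b\oX_i)=2\int\kappa_i(t)\sqrt{X_t}\dd B_t,
\end{equation}
where
\[
\kappa_i(t)=\frac1{\Delta\ell(b\Delta)}\int_{[t_i,t_{i+1}]\cap[t-\Delta,t]}e^{b(w+\Delta-t)}\dd w.
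\]
Each $\kappa_i$ is nonnegative and supported in $[t_i,t_{i+2}]$. The sum $\sum_{i\in\cI}\kappa_i$ is at most $1$, vanishes outside $[2,T]$, and equals $1$ on $[2,T]$ except on a set of length $O(\Delta)$. The quantity to be compared with $M_n$ is
\[
\frac2{\sqrt T}\int_2^T\sum_{i\in\cI}\kappa_i(t)\,\vg_i\sqrt{X_t}\dd B_t.
\]
By It\^o's isometry, Jensen's inequality and \eqref{gL2}, the two coordinates of the difference have second moments $\lesssim\varepsilon^2+\Delta/T$ and $\lesssim\Delta/T$. The same argument applies to $\wt\Xi_n^*$, with $\wt B$ in place of $B$ and the indicator of $(t_i,t_{i+1}]$ in place of $\kappa_i$.

(ii) After the replacement, $G_n^*$ becomes $T^{-1}\sum_{i\in\cI}\int_{t_i}^{t_{i+1}}\vg_i\,(v^{-1/2},X_t)\dd t$. We have $\dE[f(X)(v^{-1}+X^2)]\leq1+m$. By \eqref{gL2} and the Cauchy--Schwarz inequality, this matrix is at $L^1$ distance $\lesssim\varepsilon+\Delta/T$ from the first average in Lemma \ref{Lerg}.

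(iii) The off-diagonal entries are nonnegative with means $\lesssim v^{-1/2}\to0$, and the last entry tends to $m$. The first entry $\overline g_n=\frac\Delta{Tv}\sum_{\cI}g_i$ has bounded mean. To bound it from below, fix $\lambda\geq1$ and let $\overline g_n^{(\lambda)}$ be the same quantity with $\lambda c$ in place of $c$. The weights decrease with $c$ and $v(\lambda c)\geq v(c)/\lambda$, so $\overline g_n\geq\overline g_n^{(\lambda)}/\lambda$. For the constant $\lambda c$, we have $\varepsilon\leq\lambda^{-1/6}$. The $L^1$ bound in (ii) and Lemma \ref{Lerg} then give
\[
\limsup_n\dP\bigl(\overline g_n<1/(2\lambda)\bigr)\leq\limsup_n\dP\bigl(\overline g_n^{(\lambda)}<1/2\bigr)\leq K\lambda^{-1/6}.
\]
The constant $K$ does not depend on $\lambda$, because $\lambda c\leq1$ for large $n$. We conclude by letting $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Consider the statistics $S(1)$, $S(Q^*)$, $\nabla(Q^*)$ and $S(r/\Delta)$, together with $S(q)$ and $\nabla(q)$ for $q$ auxiliary. By Lemmas \ref{Lnoise} and \ref{Lor}, each of them converges in probability to a constant. We show that the convergence is almost sure.

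Write any of them as $T^{-1}\sum_{2\leq j\leq T}\chi_j$, where $\chi_j$ gathers the indices $i$ with $j\leq t_i<j+1$. For every $p\geq2$, $\|\chi_j\|_p$ is bounded uniformly in $j$ and $n$. For the statistics of type $S$, and for $\nabla(\Delta P(X_{t_\cdot}))$, this follows from $g_i\leq1/c$, together with the Burkholder--Davis--Gundy inequality for $S(r/\Delta)$. For $\nabla(\oX)$, it follows in the same way from \eqref{kernel}. What remains is $\nabla(\eta)$ for a noise $\eta$. We sum by parts within the block, as in \eqref{abel}. Burkholder's inequality and the last assertion of Lemma \ref{Lweight} then bound the norm by $O(1+\Delta^{-1/2}\Delta^{2/3})=O(1)$.

The variable $\chi_j$ depends only on $X$ and on the increments of $Y$ over $[j-1,j+2]$. With $\cF_t$ trivial for $t<0$, write
\[
\chi_j-\dE\chi_j=\sum_{l\geq0}\bigl(\dE[\chi_j|\cF_{j+2-l}]-\dE[\chi_j|\cF_{j+1-l}]\bigr).
\]
By Riesz--Thorin interpolation between $L^2$ and $L^\infty$, the semigroup decays exponentially on centered functions of $L^p(\Pi)$. By the Markov property, the $l$-th term thus has $L^p$ norm $O(e^{-\gamma l})$ for some $\gamma>0$. For each $l$, these terms are martingale differences in $j$. Burkholder's inequality gives
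\[
\Bigl\|\frac1T\sum_j(\chi_j-\dE\chi_j)\Bigr\|_p=O(T^{-1/2}).
\]
As $p$ is arbitrary, the Borel--Cantelli lemma shows that the centered statistic tends to zero a.s. Its mean must then tend to its limit in probability, and the statistic converges a.s.

By \eqref{plug}, it follows that almost surely, uniformly in $s\in[2b,0]$, $G_n(s)\to G$ while $\Xi_n(s)/\sqrt T$ and $\wt\Xi_n(s)/\sqrt T$ tend to zero. By \eqref{dec}, $\theta_n(s)\to\theta$ uniformly on $[2b,0]$. For large $n$, all the iterates $s_j$ therefore stay in $[2b,0]$, and $\wh\theta_n\to\theta$.
\end{proof}

\section{Proof of the asymptotic normality}

\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
We first remove the effect of $s$ and $\wh\mu$. In every case under consideration, part (ii) or part (iii) of Lemma \ref{Lor} applies. Hence $G_n^*$ is invertible with probability tending to one, and $G_n^*$, $(G_n^*)^{-1}$, $\Xi_n^*$ and $\wt\Xi_n^*$ are tight. Let $\cE_n^*$ be the right-hand side of \eqref{dec} computed with these starred quantities. It is tight as well.

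From the definition of $\Xi_n^*$, we get $\nabla(Q^*)=O_{\dP}(\sqrt v)$. Moreover,
\[
|\ell(s\Delta)^{-1}-\ell(b\Delta)^{-1}|\lesssim\Delta|s-b|
\qquad\text{and}\qquad\Delta\sqrt v\leq\sqrt\Delta.
\]
Together with \eqref{plug} and Lemma \ref{Lnoise}(ii), this shows that, uniformly in $s\in[2b,0]$, $G_n(s)=G_n^*+o_{\dP}(1)$ and
\[
|\Xi_n(s)-\Xi_n^*|+|\wt\Xi_n(s)-\wt\Xi_n^*|\leq o_{\dP}(1)\bigl(1+\sqrt T|s-b|\bigr).
\]
There is thus a sequence $z_n=o_{\dP}(1)$ such that, with probability tending to one, $G_n(s)$ is invertible and
\begin{equation}\label{contr}
|\cE_n(s)-\cE_n^*|\leq z_n\bigl(1+\sqrt T|s-b|\bigr)\qquad\text{for all }s\in[2b,0].
\end{equation}
We may also assume that $z_n\leq1/2$ and $|\cE_n^*|+1\leq\sqrt T|b|/2$. Put $e_j=\sqrt T|s_j-b|$, so that $e_0=\sqrt T|b|$. If $s_j\in[2b,0]$, then \eqref{contr} gives
\[
e_{j+1}\leq|\cE_n^*|+1+e_j/2\leq\sqrt T|b|.
\]
By induction, all the iterates lie in $[2b,0]$ and $e_j\leq2|\cE_n^*|+2+2^{-j}\sqrt T|b|$. For $j=\lceil\log_2T\rceil$, this bound is tight. A last application of \eqref{contr} yields
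\begin{equation}\label{lin}
\sqrt T\begin{pmatrix}D&0\\0&D\end{pmatrix}(\wh\theta_n-\theta)=\cE_n^*+o_{\dP}(1).
\end{equation}

If $\varepsilon\to0$, Lemma \ref{Lor}(i) and (ii) give
\begin{equation}\label{lin1}
\cE_n^*=\binom{G^{-1}M_n}{G^{-1}\wt M_n}+o_{\dP}(1).
\end{equation}
If $a\leq2$ and $c\to0$, we have, whether or not $\varepsilon\to0$,
\begin{equation}\label{lin2}
\sqrt T\binom{\wh b_n-b}{\wh\beta_n-\beta}=\frac2{m\sqrt T}\int_2^T\sqrt{X_t}\binom{\mathrm{d}B_t}{\mathrm{d}\wt B_t}+o_{\dP}(1).
\end{equation}
For $a=2$, this follows from \eqref{lin1}. For $a<2$, it follows from Lemma \ref{Lor}(i) and (iii), since $(G_n^*)^{-1}=\diag(1/\overline g_n,1/m)+o_{\dP}(1)$.

As explained in Section 4, these expansions, the tightness of $\cE_n^*$ and Lemma \ref{Lerg} remain valid for any initial value $x_0$. By Lemma \ref{Lerg}, the bracket of $(M_n,\wt M_n)$ tends to $4R\otimes L$ in probability. The CLT for continuous martingales then gives
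\[
(M_n,\wt M_n)\xrightarrow{\cL}\cN(0,4R\otimes L).
\]

If $c$ is fixed or $a>2$, then $\varepsilon\to0$ and $D$ has an invertible limit $D_0$. By \eqref{lin} and \eqref{lin1}, $\sqrt T(\wh\theta_n-\theta)$ is asymptotically normal with variance
\[
4R\otimes\bigl(D_0^{-1}G^{-1}L\,(G^{-1})^\tr D_0^{-1}\bigr).
\]
The matrix in brackets is $\Lambda_c$ for fixed $c$, by \eqref{sandwich}. It is $\Sigma^{-1}$ when $c\to0$.

Finally, let $a\leq2$ and $c\to0$. The tightness in Theorem \ref{T3} follows from \eqref{lin}. Since $v\to\infty$, this tightness and \eqref{lin2} prove \eqref{main}. If $a=2$ or $\Delta/c\to0$, then \eqref{lin1} holds with $G^{-1}L(G^{-1})^\tr=\diag(a/2,1/m)$, which completes the proof of Theorem \ref{T3}.
\end{proof}

\section{Proof of the optimality}

In this section, the process starts from $x_0>0$.

\subsection{The efficiency bound}
To pass from the paths to the prices, we use the information-loss argument of Le Cam and Yang \cite{LY}, as Ning \cite{Ning} does for observed volatility.

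\begin{proof}[Proof of Theorem \ref{T4}(i)]
Let $\varphi(x)=(x^{-1/2},x^{1/2})^\tr$ if $a>2$, and $\varphi(x)=x^{1/2}$ otherwise. For large $n$, $\int_0^T|\varphi(X_t)|^2\dd t$ is a.s.\ finite under both parameter values. The two laws of the paths are thus equivalent. By Girsanov's formula and the ergodic theorem, their likelihood ratio $\mathsf L_n$ satisfies
\[
\log\mathsf L_n=h^\tr\zeta_n-\frac12h^\tr\cJ h+o_{\dP}(1),
\qquad
\zeta_n=\frac{R^{-1}\otimes\mathrm{Id}}{2\sqrt T}\binom{\int_0^T\varphi(X_t)\dd B_t}{\int_0^T\varphi(X_t)\dd\wt B_t},
\]
and $\zeta_n\xrightarrow{\cL}\cN(0,\cJ)$. We also have $\zeta_n=\cJ\sqrt T(\wh\vartheta_n-\vartheta)+o_{\dP}(1)$. For $a\leq2$, this is \eqref{lin2}. For $a>2$, it follows from \eqref{lin} and \eqref{lin1}, because $\dE[X(f(X)-1/X)^2]\to0$ by dominated convergence. This proves the expansion for the paths.

Let $\mathsf L_n'=\exp\bigl(h^\tr\cJ\sqrt T(\wh\vartheta_n-\vartheta)-h^\tr\cJ h/2\bigr)$. It is a function of the data, $\log\mathsf L_n'$ is tight, and $\mathsf L_n-\mathsf L_n'\to0$ in probability. The variables $\mathsf L_n$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Consequently,
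\[
\lim_{A\to\infty}\limsup_n\dE\bigl|\mathsf L_n-\min(\mathsf L_n',A)\bigr|=0.
\]
The likelihood ratio of the data is the conditional expectation of $\mathsf L_n$ given the data. By Jensen's inequality, it satisfies the same relation, so it equals $\mathsf L_n'+o_{\dP}(1)$. Taking logarithms gives the expansion. Regularity and efficiency follow from Le Cam's third lemma and H\'ajek's convolution theorem.
\end{proof}

\subsection{The lower bound on the rate}
We need two known representations. The first is the expansion of Glasserman and Kim \cite[Theorem 2.2]{GK}. Given $X_0=x$ and $X_\Delta=y$,
\begin{equation}\label{GK}
\int_0^\Delta X_w\dd w\overset{\cL}{=}A_0+\sum_{j\geq1}w_j\,\gamma_j(a/2+2N),
\qquad w_j=\frac{8\Delta^2}{b^2\Delta^2+4\pi^2j^2}.
\end{equation}
Here $N$ has the Bessel law, whose mass at $l$ is proportional to
\[
\frac1{l!\,\Gamma(l+a/2)}\Bigl(\frac{b^2xy}{16\sinh^2(b\Delta/2)}\Bigr)^l.
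\]
Given $N$, the terms of \eqref{GK} are independent, $\gamma_j(t)$ is a $\Gam(t)$ variable, and $A_0\geq0$ has a law which depends neither on $a$ nor on $N$. By Bayes' formula, this Bessel law is the conditional law, given $X_\Delta=y$, of the Poisson variable in \eqref{trans}. We may therefore use the same $N$ in both formulas.

The second representation is due to Gordon \cite{Gor}. If the $E_l$ are independent standard exponential variables and $\gamma_E$ is Euler's constant, then
\[
\gamma(t)=\exp\Bigl(-\gamma_E+\sum_{l\geq0}\Bigl(\frac1{l+1}-\frac{E_l}{l+t}\Bigr)\Bigr)
\]
is a $\Gam(t)$ variable. Its derivative in $t$ is $\gamma(t)\sum_lE_l/(l+t)^2$. For $t\geq a/2$, the two factors have $L^4$ norms $\lesssim t$ and $\lesssim1/t$. Thus
\begin{equation}\label{coupl}
\gamma(t')\geq\gamma(t)\quad\text{and}\quad\|\gamma(t')-\gamma(t)\|_2\lesssim t'-t\qquad\text{for }t'\geq t\geq a/2.
\end{equation}
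In the same range, Taylor's formula for $\log\Gamma$ gives
\begin{equation}\label{KLg}
\KL\bigl(\Gam(t')\,\|\,\Gam(t)\bigr)\leq\tfrac12(t'-t)^2(\log\Gamma)''(t)\lesssim(t'-t)^2/t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T4}(ii)]
Write $\delta=\delta_n$ and $I=\Delta\oX_0$. We bound the divergence of one transition from $X_0=x$ by revealing $N$, $X_\Delta$, $I$ and $r_0$ in turn. The law of $N$ is the same under $\theta'_n$ and $\theta$. Fix $N$, and put $t=a/2+2N$ and $t'=t+\delta/2$. By \eqref{trans} and \eqref{KLg}, the contribution of $X_\Delta$ is $\lesssim\delta^2/t$.

For the contribution of $I$, let $j_0=\lceil8/a\rceil$, $k=j_0t\geq4$ and $k'=j_0t'$. Under $\theta$, the first $j_0$ terms of the series \eqref{GK} add up to $\overline w\,\Theta$. Here $\Theta=\sum_{j\leq j_0}\gamma_j(t)$ is a $\Gam(k)$ variable, and $\overline w\geq w_{j_0}$ is a function of the Dirichlet vector $(\gamma_j(t)/\Theta)_{j\leq j_0}$, which is independent of $\Theta$. Under $\theta_n'$, $\Theta$ is replaced with a $\Gam(k')$ variable $\Theta'$. For $j>j_0$, we build $\gamma_j(t)$ and $\gamma_j(t')$ from the same exponential variables.

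We condition on these exponential variables, on $A_0$ and on the Dirichlet vector. The two laws of $I$ are then the images of those of $\Theta'+z$ and $\Theta$ under one affine map, where
\[
z=\frac1{\overline w}\sum_{j>j_0}w_j\bigl(\gamma_j(t')-\gamma_j(t)\bigr)\geq0.
\]
Since $\sum_{j>j_0}w_j\lesssim w_{j_0}$, \eqref{coupl} gives $\|z\|_2\lesssim\delta$. For fixed $z\geq0$, the inequality $\log(1+y)\geq y-y^2/2$ and the first two negative moments of $\Theta'$ yield
\begin{align*}
\KL(\Theta'+z\,\|\,\Theta)&=\KL(\Theta'\,\|\,\Theta)+z-(k-1)\,\dE\log(1+z/\Theta')\\
&\leq\KL(\Theta'\,\|\,\Theta)+\frac{z(k'-k)+z^2}{k-2}.
\end{align*}
The divergence of the Dirichlet vectors and $\KL(\Theta'\|\Theta)$ add up to $j_0$ times the left-hand side of \eqref{KLg}. The contribution of $I$ is therefore $\lesssim\delta^2/t$.

By \eqref{gauss}, the two conditional laws of $r_0$ are Gaussian with variance $4(1-\rho^2)I$, and their means differ by $(1-\rho)\delta\Delta$. Under $\theta_n'$, we have $I\geq w_{j_0}\Theta'$. The contribution of $r_0$ is thus $\lesssim\delta^2\,\dE[1/\Theta']\lesssim\delta^2/t$.

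Finally, $\dE[1/t]\lesssim\dE[1/(1+N)]\leq\min(1,1/\dE[N])\lesssim\Delta/(x+\Delta)$. Adding the $X_{t_i}$ to the data can only increase the divergence. By the chain rule,
\[
\KL\bigl(\dP^n_{\theta_n'}\,\|\,\dP^n_\theta\bigr)\lesssim\delta^2\Delta\sum_{t_i<T}\dE_{\theta_n'}\Bigl[\frac1{X_{t_i}+\Delta}\Bigr].
\]
By \eqref{trans}, $X_t$ increases stochastically with $a$, so \eqref{from0} applies with $c=\Delta$. The right-hand side is then
\[
\lesssim\delta^2v(\Delta)\bigl(T+\mathbf 1_{a=2}\log(1/\Delta)\bigr)\lesssim h^2.
\]

If $Kh^2\leq1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. An estimator whose error is below $\delta_n/2$ identifies the true parameter among the two. The probabilities of an error at least $\delta_n/2$ under $\theta$ and $\theta_n'$ therefore add up to at least $1/2$. For any $h$, the bounded divergence implies that $\dP^n_{\theta_n'}$ is contiguous to $\dP^n_\theta$. The tightness in Theorem \ref{T3} thus holds under $\theta_n'$ as well, which proves the last assertion.
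\end{proof}

\end{document}
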